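# The Measurement Cost of Stochastic Traffic Engineering from Link Counts in Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** Stochastic traffic engineering provisions bandwidth from the probability distributions of demands. We determine how much revenue is lost when these distributions must be inferred from link counts. We consider $n$ nodes, independent demands with bounded prices between all node pairs, $O(n)$ linear counters, and $n^\alpha$ independent snapshots per measurement period, as $n\to\infty$. The mean carried traffic of every demand is disclosed for free.

When a wholesale market sets the cost of bandwidth and capacities do not bind, the minimax loss per demand after one passive period is $\Theta(1/\alpha)$. A loss of $\varepsilon$ therefore takes $n^{\Theta(1/\varepsilon)}$ snapshots. With a fixed number $R$ of trial re-provisionings, the loss is $\alpha^{-e_R}$ up to powers of $\log\alpha$, where $e_R=\frac23R+\frac89+\frac19(-\frac12)^R$. The lower bounds hold for every topology and allow adaptive re-routing. The passive upper bound also holds under arbitrary capacity constraints.

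For truncated Gaussian demands with parameters in a compact set, any $\alpha>2$ gives vanishing loss. This fails in the wholesale setting once the density may depart from the Gaussian by a fixed relative amount, however small. At any fixed $\alpha$, $\Theta(\log(1/\varepsilon))$ re-provisionings are then necessary and sufficient.

**Keywords—** Traffic Engineering, Demand Uncertainty, Network Tomography, Revenue Management, Lower Bounds

## I. Introduction

Off-line traffic engineering allocates bandwidth on the basis of demand statistics. The deterministic version needs only the mean traffic matrix. Mitra and Wang [11] replaced this matrix by a probability distribution for each demand, and maximized mean revenue less a multiple of its standard deviation. Their framework accepts arbitrary distributions, with the truncated Gaussian as a special case. They regard the distributions as a byproduct of traffic estimation and point to network tomography [2], [17], which infers demands from link counts.

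This paper shows how far that premise extends. If each demand can be observed separately, $O(1/\varepsilon^2)$ snapshots bring the revenue loss per demand down to $\varepsilon$; see [10] for such bounds in inventory theory. With link counts alone, we show that no number of snapshots polynomial in $n$ and $1/\varepsilon$ suffices, even when all means are known.

The provider can do better by changing the provisioned bandwidth between measurements, since carried traffic is demand truncated at that bandwidth. We find the exponent of this trade-off. The setting is the two-tier market of [11] with ample capacity, independent demands, bounded prices, $O(n)$ counters and disclosed means. Letting $n\to\infty$ and then $\varepsilon\to0$, the necessary and sufficient number of snapshots with $R$ re-provisionings is

$$n^{\Theta(1/\varepsilon)}\quad(R=0),\qquad n^{(1/\varepsilon)^{1/e_R+o(1)}}\quad(R\ge1\text{ fixed}),$$

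where $e_0,e_1,e_2,e_3,\ldots=1,\frac32,\frac94,\frac{23}8,\ldots$

The closest earlier results concern identifiability. Singhal and Michailidis [16] and Chen, Cao and Bu [3] show that, under conditions on the routing and the laws, link counts determine demand distributions up to shifts. Nucci et al. [13] use routing changes to improve estimates of the traffic matrix. On the decision side, Perakis and Roels [14] study newsvendor regret under partial information. Cristi, Russo and Zhang [5] exhibit laws with equal moments that call for incompatible orders, and Kumar and Mouchtaki [9] analyze a single directly observed, censored demand. We know of no earlier bounds on the number of link-count snapshots needed for near-optimal provisioning in a large network.

We borrow four ideas:

- Gaussian noise hides differences beyond matched moments [1], [18].
- The first $k$ moments locate a bounded law to transport distance of order $1/k$ [8].
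- A random subset of the columns of a matrix represents most other columns with small coefficients [4].
- Nested intervals defeat adaptive search [12].

The contributions are a reduction from link counts to moments that holds for every adaptively chosen measurement matrix, and the matching constructions that yield $e_R$.

Section II presents the model. Section III characterizes the information in the counters. Section IV proves the lower and upper bounds. Section V treats Gaussian and nearly Gaussian demands, Section VI gives a numerical example, and Section VII concludes.

## II. Model

### A. Demand, Provisioning and Revenue

There is one demand $v$ for each of the $V=n(n-1)$ ordered node pairs. The volumes $T_v\ge0$ are independent, with $\bar F_v(x)=\Pr(T_v>x)$. Bandwidth is scaled so that no demand can be given more than one unit. A demand provisioned $d_v\in[0,1]$, called its *cap*, carries $x_v=\min(T_v,d_v)$. The mean of $x_v$ is

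$$m_v(d_v)=\int_0^{d_v}\bar F_v(x)\,dx,$$

and its variance is $s_v^2(d_v)$. The prices $\pi_v\ge0$ average to 1 and are at most a constant $\Lambda\ge2$. For fixed $\delta\ge0$, the objective of [11] can be written

$$\Theta(d)=\sum_v\pi_vm_v(d_v)-c(d)-\delta\sqrt{\sum_v\pi_v^2s_v^2(d_v)},\qquad d\in\mathcal D. \tag{1}$$

The known compact set $\mathcal D\subseteq[0,1]^V$ encodes capacities, admissible routes and minimum allocations. The known continuous function $c(d)$ is the revenue forgone from guaranteed, or wholesale, demand. We call this the *capacitated model*.

The *wholesale model* is the special case

$$\mathcal D=[0,1]^V,\qquad c(d)=\phi\sum_v\pi_vd_v,\qquad 0<\phi<1.$$

It arises from the market in [11, Sec. VI], where prices are proportional to hop distance and unlimited guaranteed demand pays the fraction $\phi$ of the retail price. One takes the capacities large enough for minimum-hop routing of every $d$ and drops the minimum allocations.

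### B. Measurement and Loss

A planner, possibly randomized, operates in periods $t=0,1,\dots,R$. In period $t$ it uses all earlier data to choose caps $d^t\in[0,1]^V$ and a real matrix $A^t$ with $V$ columns and at most $\Lambda n$ rows. Period 0 is passive, meaning that $d_v^0=1$ for all $v$. In each period the planner receives:

1. $N=\lceil n^\alpha\rceil$ snapshots $A^tx$, each from an independent draw of the demands;
2. the exact mean $m_v(d_v^t)$ of every demand.

It then selects a final plan $\hat d\in\mathcal D$. In the capacitated model we consider only $R=0$, and the counters record traffic before any loss caused by link capacities.

The freedom to choose $A^t$ covers any topology with $O(n)$ links, any traffic splitting and any re-routing between periods. Our lower bounds allow all of it. Our upper bounds use only the $2n$ *access counters*, which record the total traffic originating and terminating at each node.

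The minimax loss per demand is

$$\mathcal L_R(\alpha)=\limsup_{n\to\infty}\ \inf_{\text{planner}}\ \sup_{\text{demand laws}}\ \frac{\max_{d\in\mathcal D}\Theta(d)-E\,\Theta(\hat d)}{V}.$$

All our lower bounds also hold for the lower limit. Throughout, $\alpha\ge2$, and $o(1)$ refers to $n\to\infty$ with the other parameters fixed.

The risk term in (1) is at most $\delta\Lambda\sqrt V=o(V)$. In the wholesale model the loss therefore equals

$$\frac1V\sum_v\pi_v\,E\rho_v(\hat d_v)+o(1). \tag{2}$$

Here the *regret* of a cap $d$, under a law with mean carried traffic $m$, is

$$\rho(d)=\max_{0\le y\le1}\,[m(y)-\phi y]-[m(d)-\phi d]\in[0,1].$$

The function $m(d)-\phi d$ is concave, with right derivative $\bar F(d)-\phi$.

Finally, define

$$e_{-2}=e_{-1}=0,\qquad e_t=1+\tfrac12(e_{t-1}+e_{t-2}). \tag{3}$$

The solution is $e_t=\frac23t+\frac89+\frac19(-\frac12)^t$, and $0\le e_t-e_{t-1}\le1$.

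## III. Information in the Counters

We show that $n^\alpha$ snapshots reveal the moments of carried traffic of order below $\alpha$. For most demands, they can conceal all moments of order above $\alpha$.

### A. Moments That Are Revealed

**Lemma 1.** Let $k<\alpha$ be a positive integer. From the access counters and means of one period, the first $k$ moments of each $x_v$ can be estimated with expected error $o(1)$, uniformly over $v$, the caps and the laws.

*Proof:* Let $v=(i,j)$. Let $O_i$ be the traffic originating at $i$, and $I_j$ the traffic terminating at $j$. The only summand they share is $x_v$. By independence and multilinearity, for $r\ge2$ the joint cumulant of $r-1$ copies of $O_i$ and one copy of $I_j$ is the $r$th cumulant of $x_v$.

Center $O_i$ and $I_j$ at their known means and divide by $\sqrt n$. By Hoeffding's inequality, each fixed moment of the resulting variables is bounded uniformly in $n$. Their empirical mixed moments, and hence their joint cumulants, have errors $O_P(N^{-1/2})$. After rescaling, the error in the $r$th cumulant is $O_P(n^{r/2}N^{-1/2})$, which tends to zero for $r\le k$. Convert cumulants to moments and clip the estimates to $[0,1]$. $\square$

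### B. Moments That Are Concealed

In this subsection every demand law dominates $\gamma$ times Lebesgue measure on $(0,a)$, for fixed $\gamma>0$ and $0<a<1$. Put

$$\sigma_n=\frac1{\log n},\qquad p=\gamma\sigma_n,\qquad g=\lceil\log^2n\rceil,\qquad \lambda=\frac{\log^4n}{n}.$$

Fix caps $d$ and a matrix $A$ with columns $A_u$, and let $U=\{u:d_u\ge a\}$. A set $S\subseteq U\setminus\{v\}$ *masks* $v$ if

$$A_v=\sum_{u\in S}c_uA_u\quad\text{for some coefficients with}\quad\sum_{u\in S} c_u^2\le\lambda. \tag{4}$$

A *$p$-sample* of a set retains each element independently with probability $p$. We call $v\in U$ *exposed* if a $p$-sample of $U\setminus\{v\}$ fails to mask $v$ with probability greater than $2^{-g}$. Exposure depends only on $A$ and $d$.

The next proof uses the leverage-score averaging argument of [4].

**Lemma 2.** Uniformly over $A$ and $d$, the number of exposed demands is $O(V/\log n)$.

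*Proof:* Let $S$ be a $(p/g)$-sample of $U$. For $v\in U$, let $\Pi$ be the orthogonal projection onto the row space of the submatrix with columns $S\cup\{v\}$, and put $\ell_v=\Pi_{vv}$. The sum $\sum_{v\in S}\ell_v$ is a rank, so it is at most $\Lambda n$. Since $\ell_v$ is independent of the event $v\in S$,

$$\sum_{v\in U}E\ell_v\le\Lambda ng/p. \tag{5}$$

We have $A_v=\sum_u\Pi_{uv}A_u$ and $\sum_u\Pi_{uv}^2=\ell_v$. If $\ell_v<1$, the coefficients $c_u=\Pi_{uv}/(1-\ell_v)$, $u\ne v$, represent $A_v$ and have squared norm $\ell_v/(1-\ell_v)$. For large $n$, the set $S\setminus\{v\}$ thus masks $v$ whenever $\ell_v\le\lambda/2$.

If $E\ell_v\le\lambda/4$, this happens with probability at least $1/2$. A $p$-sample can be coupled to contain $g$ independent $(p/g)$-samples, so such a $v$ is not exposed. By (5), at most $4\Lambda ng/(p\lambda)=O(n^2/\log n)$ demands remain. $\square$

**Lemma 3.** Suppose $v\in U$ is not exposed and $k\ge\lfloor\alpha\rfloor$. Change the law of $T_v$ without changing the first $k$ moments of $x_v$. Then the law of the $N$ snapshots changes by $o(1)$ in total variation, uniformly over $A$, $d$, $v$ and the laws.

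*Proof:* Let $\Gamma$ be the normal law with mean $a/2$ and variance $\sigma_n^2$, conditioned on $(0,a)$. For large $n$ its density is at most $1/\sigma_n$. Every demand law is therefore a mixture that gives weight $p$ to $\Gamma$.

In one snapshot, let $S$ be the set of demands in $U\setminus\{v\}$ drawn from this component. Then $S$ is a $p$-sample, and its members are unaffected by their caps. Discard the event that $S$ fails to mask $v$, and remove the conditioning from the normal variables in $S$. The cost in total variation is at most

$$2^{-g}+2Ve^{-a^2/(8\sigma_n^2)}=o(1/N).$$

We may assume $A_v\ne0$. Given $S$, take a vector $c$ as in (4). Decompose the centered normal vector on $S$ along $c$ and orthogonally to $c$. The snapshot becomes

$$A_v\left(x_v+\frac{\sigma_n}{\|c\|}\,\xi\right)+Z.$$

Here $\xi$ is standard normal, $x_v$, $\xi$ and $Z$ are independent, and the law of $Z$ does not involve the law of $T_v$. Moreover,

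$$\sigma_n/\|c\|\ge\tau:=\sqrt n/\log^3n.$$

The snapshot is thus a randomized function of $x_v/\tau+\xi$, and the function is the same under both laws.

We finish with the comparison used in [1], [18]. Let $X$ and $X'$ be the two versions of $x_v$, centered at their common mean. Relative to the standard normal law, $X/\tau+\xi$ has density

$$E\,e^{Xy/\tau-X^2/(2\tau^2)}=\sum_{j\ge0}\frac{EX^j}{j!\,\tau^j}He_j(y).$$

The Hermite polynomials $He_j$ are orthogonal with squared norms $j!$. By Jensen's inequality this density is at least $e^{-1/(2\tau^2)}$. The two laws therefore satisfy

$$\chi^2\le e^{1/(2\tau^2)}\sum_{j>k}\frac4{j!\,\tau^{2j}}=O\!\left(\Big(\frac{\log^6n}{n}\Big)^{k+1}\right)=o(1/N).$$

For $N$ independent copies the divergence is $(1+\chi^2)^N-1=o(1)$. $\square$

## IV. Analysis of the Revenue Loss

### A. Nested Families

Consider laws $P_b$ indexed by words $b\in\{+,-\}^{R+1}$, with regret functions $\rho_b$. Consider also nonempty open intervals $J_\beta\subseteq(0,1)$ indexed by words $\beta$ of length at most $R$. We call this a *nested family of order $k$ and gap $\Delta$* if the following hold for some $\gamma>0$ and $0<a<1$.

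- **(N1)** Each $P_b$ dominates $\gamma$ times Lebesgue measure on $(0,a)$.
- **(N2)** For $|\beta|<R$, the intervals $J_{\beta+}$ and $J_{\beta-}$ are disjoint subsets of $J_\beta\cap(a,1)$.
- **(N3)** If $b$ and $b'$ both begin with $\beta$, then $P_b-P_{b'}$ is supported on the closure of $J_\beta$ and annihilates polynomials of degree at most $k$.
- **(N4)** For $|\beta|=R$ and all $d\in[0,1]$, we have $\frac12[\rho_{\beta+}(d)+\rho_{\beta-}(d)]\ge\Delta$.

**Lemma 4.** In the wholesale model, a nested family of order $k\ge\lfloor\alpha\rfloor$ and gap $\Delta$ gives $\mathcal L_R(\alpha)\ge2^{-R}\Delta$. This holds even if all laws are known to belong to the family.

*Proof:* Assign independent uniform words to the demands. Fix a demand $v$ with word $b$, and let $\beta_t=(b_1,\dots,b_t)$. Define an auxiliary experiment in which $v$ has the law $P_{\beta_t+\cdots+}$ during period $t$, both for the snapshots and for the reported mean. All else is unchanged. Let $G$ be the event that $d_v^t\notin J_{\beta_t}$ for $t=1,\dots,R$.

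In the auxiliary experiment, $b_t$ is independent of $\beta_{t-1}$ and of everything that determines $d^1,\dots,d^t$. By (N2), $\Pr(G)\ge2^{-R}$. Likewise, $b_{R+1}$ is independent of $(G,\beta_R,\hat d)$. Hence (N4) gives

$$E_{\rm aux}\,[1_G\,\rho_b(\hat d_v)]\ge2^{-R}\Delta. \tag{6}$$

Couple the real and auxiliary experiments using the same words and the same randomness for the planner. Suppose that they agree before period $t$, that $v$ is not exposed in period $t$, and that $d_v^t\notin J_{\beta_t}$. The last condition is automatic for $t=0$. By (N3) there are two cases.

- If $d_v^t\le\inf J_{\beta_t}$, then $x_v$ has the same law in both experiments.
- If $d_v^t\ge\sup J_{\beta_t}$, then the two laws of $x_v$ share $k$ moments. Also $d_v^t\ge a$, so Lemma 3 applies.

In both cases the reported means agree, and the snapshots can be coupled to agree with probability $1-o(1)$.

Exposure in a period is determined before that period's data arrive. So, outside an event of probability $o(1)$, the occurrence of $G$ in the auxiliary experiment implies one of two things: the final plans coincide, or $v$ is exposed at some time in the real experiment. From (6) and $0\le\rho_b\le1$,

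$$E\rho_b(\hat d_v)\ge2^{-R}\Delta-\Pr(v\text{ is ever exposed})-o(1).$$

Multiply by $\pi_v/V$ and sum over $v$. By Lemma 2 the exposure terms total $O((R+1)/\log n)$. The claim follows from (2). $\square$

### B. The Lower Bound

We need to reflect a law about a point and then restore its moments with little added mass. The tool is the M. Riesz interpolation formula [15]. For a trigonometric polynomial $q$ of degree at most $k$,

$$q'(\theta)=\sum_{j=1}^{2k}(-1)^{j+1}r_j\,q(\theta+\theta_j),\qquad \theta_j=\frac{(2j-1)\pi}{2k},\quad r_j=\frac1{4k\sin^2(\theta_j/2)}, \tag{7}$$

and $\sum_jr_j=k$.

**Lemma 5.** Let $4\le w/u\le k$, and let $Y$ take values in $[0,u]$. There is a signed measure $\nu$ on $[0,w]$ such that

$$\int f\,d\nu=Ef(u+Y)-Ef(u-Y)$$

for every polynomial $f$ of degree at most $k$, and

$$\int\Big(1+\frac xu\Big)\,d|\nu|(x)\le\frac{24\,k\,EY}{\sqrt{uw}}.$$

*Proof:* Put $x(\theta)=w\sin^2(\theta/2)$. For $0\le y\le u$, let $\mathcal I_y$ be the interval of $\theta\in[0,\pi]$ on which $|x(\theta)-u|\le y$. Since $2u\le w/2$,

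$$|\mathcal I_y|=\int_{u-y}^{u+y}\frac{dx}{\sqrt{x(w-x)}}\le2\sqrt{\frac2w}\left(\sqrt{u+y}-\sqrt{u-y}\right)\le\frac{4y}{\sqrt{uw}}.$$

Writing $[x]$ for a unit mass at $x$, define

$$\nu=E\int_{\mathcal I_Y}\sum_j(-1)^{j+1}r_j\,[x(\theta+\theta_j)]\,d\theta.$$

Applying (7) to $f(x(\theta))$ gives the identity. For $\theta\in\mathcal I_y$ we have $x(\theta+\theta_j)\le4u+2w\sin^2(\theta_j/2)$. Hence

$$\sum_jr_j\Big(1+\frac{x(\theta+\theta_j)}u\Big)\le5k+\frac wu\le6k.$$

Multiplying by $E|\mathcal I_Y|$ gives the inequality. $\square$

**Theorem 1.** In the wholesale model, $\mathcal L_R(\alpha)\ge c\,\alpha^{-e_R}$ for all $R\ge0$ and $\alpha\ge2$, where $c>0$ depends only on $R$ and $\phi$.

*Proof:* Let $M=144(R+1)$ and $k=\max(\lfloor\alpha\rfloor,M^2)$. Define widths

$$w_0=\frac12,\qquad w_1=\frac{w_0}{M^2},\qquad w_{t+2}=\frac{\sqrt{w_tw_{t+1}}}{Mk}.$$

Successive ratios $w_t/w_{t+1}$ evolve by $r\mapsto Mk/\sqrt r$, which maps $[M^2,k]$ into itself. All ratios therefore lie in $[M^2,k]$. By (3), $w_{R+2}$ equals $k^{-e_R}$ times a positive constant depending only on $R$.

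*Step 1: a recursive construction.* For $t=R+1,R,\dots,0$ we construct laws $H^t_\eta$ on $[0,w_t]$, indexed by words $\eta$ of length $R+1-t$. At each level, all laws will share their first $k$ moments and have mean at most $3w_{t+1}$. We start with $H^{R+1}_\emptyset=[w_{R+2}]$.

Given level $t+1$, apply Lemma 5 with $w=w_t$, $u=w_{t+1}$ and $Y$ drawn from any one of its laws. This gives a measure $\nu_t$ with

$$\int(1+x/w_{t+1})\,d|\nu_t|\le72/M. \tag{8}$$

The identity in Lemma 5 involves only $k$ moments of $Y$, so the same $\nu_t$ serves every law of level $t+1$. Taking $f=1$ shows that the positive and negative parts $\nu_t^\pm$ have a common mass $\mu_t\le36/M$. For $Y\sim H^{t+1}_\eta$, set

$$H^t_{+\eta}=\frac{\operatorname{law}(w_{t+1}+Y)+\nu_t^-}{1+\mu_t},\qquad H^t_{-\eta}=\frac{\operatorname{law}(w_{t+1}-Y)+\nu_t^+}{1+\mu_t}. \tag{9}$$

These laws share $k$ moments. By (8), their mean is at most $(2+72/M)w_{t+1}\le3w_{t+1}$.

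*Step 2: the family.* Let $\omega=\min(\phi,1-\phi)$ and $Y_b\sim H^0_b$. Define

$$P_b=\Big(1-\phi-\frac\omega2\Big)\operatorname{Unif}\Big(0,\frac12\Big)+\omega\operatorname{law}\Big(\frac12+Y_b\Big)+\Big(\phi-\frac\omega2\Big)[1].$$

Then (N1) holds with $a=1/2$. Define isometries of the line and intervals by

$$\iota_\emptyset(y)=\tfrac12+y,\qquad \iota_{\beta\pm}(y)=\iota_\beta(w_{|\beta|+1}\pm y),\qquad J_\beta=\iota_\beta\big((0,w_{|\beta|})\big).$$

For $t=|\beta|$, the two children of $J_\beta$ are the images under $\iota_\beta$ of $(w_{t+1},2w_{t+1})$ and $(0,w_{t+1})$. This proves (N2).

In (9), the added measure depends only on the level and the current sign. Thus $P_{\beta\eta}-P_{\beta\eta'}$ is a multiple of the image of $H^t_\eta-H^t_{\eta'}$ under $\iota_\beta$. This proves (N3).

*Step 3: the gap.* The variable $\frac12+Y_b$ has an atom at $z_b=\iota_b(w_{R+2})$, of mass at least

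$$(1+36/M)^{-(R+1)}\ge3/4.$$

Under $P_b$, therefore, $\bar F\ge\phi+\omega/4$ to the left of $z_b$ and $\bar F\le\phi-\omega/4$ to its right. It follows that $\rho_b(d)\ge\omega|d-z_b|/4$.

For $|\beta|=R$, the points $z_{\beta+}$ and $z_{\beta-}$ are $2w_{R+2}$ apart. So (N4) holds with $\Delta=\omega w_{R+2}/4$, and Lemma 4 completes the proof. $\square$

### C. The Upper Bound

Moments at two caps $d<d'$ give polynomial averages of $\bar F$ between the caps. Indeed, for a polynomial $\Psi$,

$$E\Psi(\min(T,d'))-E\Psi(\min(T,d))=\int_d^{d'}\Psi'(x)\bar F(x)\,dx. \tag{10}$$

The next lemma uses a generalized Jackson kernel [6] to localize these averages.

**Lemma 6.** Fix $R$ and put $\zeta=k^{-R-1}$. For all large $k$ there is $h$ with $1/k\le h=O_R(\log k/k)$ and the following property. For every interval $W$ and $y\in W$, there is a probability density $K_y$ on $W$ that is a polynomial of degree less than $k$ and depends continuously on $y$. If $y$ is within $u$ of an endpoint of $W$, then $K_y$ has mass at least $1-\zeta$ within distance

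$$r=h\sqrt{u|W|}+h^2|W|/4 \tag{11}$$

of $y$.

*Proof:* By scaling, take $W=[0,1]$. Set $q=\lceil(R+3)\log_2k\rceil$, $\ell=\lfloor k/q\rfloor$, $h=2\pi/\ell$, and

$$D(\theta)=\left(\frac{\sin(\ell\theta/2)}{\ell\sin(\theta/2)}\right)^{2q}.$$

This is an even trigonometric polynomial of degree $q(\ell-1)<k$. It satisfies $D(0)=1$, and $D\le4^{-q}$ for $h\le|\theta|\le\pi$.

Write $x=\sin^2(\vartheta/2)$ and $y=\sin^2(\theta/2)$ with angles in $[0,\pi]$. Then $D(\vartheta-\theta)+D(\vartheta+\theta)$ is a nonnegative polynomial in $x$ whose maximum is at least 1. Markov's inequality on $[0,1]$ states that $\|f'\|_\infty\le2k^2\|f\|_\infty$ for degree at most $k$. The integral of our polynomial is therefore at least $1/(4k^2)$. Normalize it to obtain $K_y$.

The distance from $\vartheta+\theta$ to $2\pi\mathbb Z$ is at least $|\vartheta-\theta|$. So the region $|\vartheta-\theta|>h$ has mass at most $8k^24^{-q}\le\zeta$. Elsewhere $|\sqrt x-\sqrt y|\le h/2$, which gives $|x-y|\le h\sqrt y+h^2/4$. The same bound holds with $1-y$ in place of $y$. $\square$

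**Theorem 2.** Using only access counters and the reported means, a planner achieves the following for $\alpha\ge2$.

a) In the capacitated model, $\mathcal L_0(\alpha)\le C/\alpha$ for an absolute constant $C$.

b) In the wholesale model, $\mathcal L_R(\alpha)\le C_R(\log\alpha/\alpha)^{e_R}$.

*Proof:* Let $k=\lceil\alpha\rceil-1$.

a) By Jackson's theorem [6], every 1-Lipschitz function on $[0,1]$ is within $O(1/k)$ of a polynomial of degree at most $k$. Apply this to $x\mapsto\min(x,d)$. The approximating polynomials are uniformly bounded, so their coefficients are bounded in terms of $k$. Lemma 1 then gives estimates with

$$E\sup_d|\hat m_v(d)-m_v(d)|\le O(1/k)+o(1).$$

Maximize $\sum_v\pi_v\hat m_v(d_v)-c(d)$ over $\mathcal D$, to within $o(V)$. The loss is at most twice the above error, plus $o(1)$.

b) We may assume that $k$ is large enough for Lemma 6 and that $3h\le1$. The following procedure runs for all demands at once, and we omit the index $v$.

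Call $[l,l']\subseteq[0,1]$ a *bracket* if

$$\big(l=0\ \text{ or }\ \bar F(l)\ge\phi-2\zeta\big)\quad\text{and}\quad\big(l'=1\ \text{ or }\ \bar F(l')\le\phi+2\zeta\big).$$

Integrating $\bar F-\phi$ shows that every point of a bracket $B$ has regret at most $|B|+2\zeta$.

We construct nested brackets $B_t$, starting from $B_{-2}=B_{-1}=[0,1]$. Let $d^t$ be the right endpoint of $B_{t-1}$ for even $t$ and its left endpoint for odd $t$. Thus $d^0=1$, and the fictitious cap $d^{-1}=0$ has known moments. Let $W_t$ be the interval between $d^{t-1}$ and $d^t$. Then

$$B_{t-1}\subseteq W_t\subseteq B_{t-2},$$

and $B_{t-1}$ shares the endpoint $d^t$ with $W_t$.

If $|W_t|<\zeta$, put $B_t=B_{t-1}$. Otherwise apply Lemma 6 on $W_t$ with $u=|B_{t-1}|$. For $y\in B_{t-1}$, the average $G(y)=\int_{W_t} K_y\bar F$ satisfies

$$\bar F(y+r)-\zeta\le G(y)\le\bar F(y-r)+\zeta. \tag{12}$$

By (10), $G(y)$ is a linear combination of the first $k$ moments at caps $d^{t-1}$ and $d^t$. Since $|W_t|\ge\zeta$, the coefficients are bounded in terms of $k$ and $R$. Lemma 1 therefore gives a continuous estimate $\hat G$ that is uniformly within $\zeta$ of $G$ with probability $1-o(1)$.

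Choose $y\in B_{t-1}$ with $\hat G(y)=\phi$. If there is none, choose the right endpoint when $\hat G>\phi$ throughout, and the left endpoint when $\hat G<\phi$ throughout. By (12),

$$B_t=B_{t-1}\cap[y-r,y+r]$$

is a bracket whenever the estimates so far are accurate.

We claim that $|B_t|\le(3h)^{e_t}$. If $|W_t|<\zeta$, this follows from $3h\ge1/k$ and $e_t\le R+1$. Otherwise, by (3), (11) and induction,

$$|B_t|\le2h\sqrt{|B_{t-1}||B_{t-2}|}+\frac{h^2}2|B_{t-2}|\le\frac23(3h)^{e_t}+\frac1{18}(3h)^{2+e_{t-2}}\le(3h)^{e_t}.$$

Any $\hat d\in B_R$ has expected regret at most $(3h)^{e_R}+2\zeta+o(1)$, and (2) gives the result. $\square$

### D. Discussion

The two theorems give the snapshot requirements stated in Section I. For $R=0$ they match up to a constant factor. Since $z_b\ge1/2$, Theorem 1 is also unaffected by minimum allocations of at most $1/2$, which only restrict the planner.

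The recurrence (3) has the same origin in both proofs. In a window of length $w$, the first $k$ moments resolve distances of about $\sqrt{uw}/k$ at distance $u$ from an endpoint. A re-provisioning moves only one endpoint. The new uncertainty is therefore the geometric mean of the previous two, divided by $k$. In the long run each re-provisioning gains a factor $\alpha^{2/3}$, and Theorem 1 shows that no choice of caps and routes improves this exponent.

## V. A Special Case: Gaussian and Nearly Gaussian Demands

The laws in Theorem 1 have atoms. We now show that the obstruction persists arbitrarily close to the Gaussian family used in [11].

Let $f$ be a normal density truncated to $[0,\infty)$, and suppose $\bar F(z)=\phi$ for some $z\in(0,1)$. For $0<\eta\le1/2$, let $\mathcal G_\eta$ be the class of probability densities between $(1-\eta)f$ and $(1+\eta)f$. In the next theorem, the supremum defining $\mathcal L_R$ is restricted to the stated class, which the planner knows.

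**Theorem 3.** There is $c>0$, depending only on $f$ and $\phi$, for which the following hold.

a) For truncated Gaussian demands with location and scale in a compact subset of $\mathbb R\times(0,\infty)$, the capacitated model has $\mathcal L_0(\alpha)=0$ for every $\alpha>2$.

b) For demands in $\mathcal G_\eta$, the wholesale model has

$$(c\eta/\alpha)^{2R+2}\le\mathcal L_R(\alpha)\le(2/3)^{\lfloor R/2\rfloor}.$$

c) For the smooth log-concave members of $\mathcal G_\eta$, the wholesale model has $\mathcal L_0(\alpha)\ge c\eta^2/\alpha^6$.

*Proof:* a) Two distinct truncated Gaussian densities agree at no more than two points of $(0,\infty)$. The difference of their tail functions vanishes at $0$ and $\infty$. By Rolle's theorem it has at most one zero in between, so it cannot be orthogonal to both $1$ and $x$ on $[0,1]$.

By (10), the first two moments of $\min(T,1)$ thus determine the parameters. The inverse map is continuous by compactness. Lemma 1 and a minimum-distance fit give uniformly consistent estimates of the functions $m_v$. Conclude as in Theorem 2a.

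b) For the upper bound, run ternary search on the concave function $m(d)-\phi d$, using the reported means. Every two periods shrink an interval containing a maximizer by the factor $2/3$. See [7] for optimal search of this kind.

For the lower bound, let $k=\lfloor\alpha\rfloor$, and let $j$ be the odd member of $\{k+1,k+2\}$. Let $Q$ be the sign of the Chebyshev polynomial of the second kind $U_j$ on $[-1,1]$, extended by zero and oriented to be positive just right of 0. It is classical that $Q$ is orthogonal to all polynomials of degree less than $j$ [6].

The function $Q$ is odd, and its sign changes in $(0,1)$ are at the points $\sin(i\pi/(j+1))$. Summing the alternating lengths gives

$$\int_0^1Q=2h,\qquad h:=\frac12\tan\frac{\pi}{2j+2}\in\Big[\frac1{6\alpha},\frac12\Big].$$

Also $Q=1$ on $(0,2h)$. Put $\psi(x)=\frac12[Q(x-h)+Q(x+h)]$. Then:

- $|\psi|\le1$, and $\psi$ is supported in $(-2,2)$;
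- $\psi$ annihilates polynomials of degree at most $k$;
- $\psi=0$ on $(-h,h)$, and $\int_0^\infty\psi=h$.

Let $f_{\min}$ and $f_{\max}$ be the extremes of $f$ on $[0,1]$. Set

$$w_0=\min\Big(\frac z4,\frac{1-z}2\Big),\qquad w_{t+1}=\frac{\eta hf_{\min}}{2f_{\max}}\,w_t.$$

For each word $\beta$ of length $t\le R+1$ we construct a density $f_\beta$. Let $z_\beta$ be the point where its tail equals $\phi$. We maintain that $f_\beta=f$ on $J_\beta=(z_\beta-2w_t,z_\beta+2w_t)$. Start with $f_\emptyset=f$ and put

$$f_{\beta\pm}(x)=f_\beta(x)\pm\eta f_{\min}\,\psi\big((x-z_\beta)/w_t\big).$$

On the central interval $|x-z_\beta|<hw_t$, the density remains $f$ and the tail changes by $\pm\eta f_{\min}hw_t$. Hence

$$2w_{t+1}\le\pm(z_{\beta\pm}-z_\beta)\le hw_t/2.$$

The intervals $J_{\beta\pm}$ therefore lie within the central interval, on opposite sides of $z_\beta$. This maintains the invariant. It also shows that successive perturbations do not overlap, so every $f_\beta$ belongs to $\mathcal G_\eta$.

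Conditions (N1)–(N3) hold with $a=z/2$. For a full word $b$, any cap outside $J_b$ has regret at least $2f_{\min}w_{R+1}^2$. Sibling intervals are disjoint, so (N4) holds with $\Delta=f_{\min}w_{R+1}^2$. Apply Lemma 4.

c) Fix a smooth even probability density $\chi$ supported on $[-1,1]$. Let $\chi_h(x)=\chi(x/h)/h$ and $\psi_1=h^2\,Q*\chi_h$. Then $\psi_1$ is supported in $(-2,2)$ and annihilates polynomials of degree at most $k$. It has $\int_0^\infty\psi_1\ge h^3$, and its derivatives of orders 0, 1 and 2 are bounded independently of $h$.

Since $(\log f)''$ is a negative constant, the densities

$$f_\pm(x)=f(x)\pm c_0\eta\,\psi_1\big((x-z)/w_0\big)$$

are log-concave members of $\mathcal G_\eta$ for a small $c_0=c_0(f,\phi)$. Their tails at $z$ are $\phi\pm D$ with $D\ge c_0\eta w_0h^3$. Both optimal caps lie in $J_\emptyset$, and both densities are at most $2f_{\max}$ there.

A cap $d\le z$ thus has regret at least $D^2/(4f_{\max})$ under $f_+$. The same bound holds for $d\ge z$ under $f_-$. Apply Lemma 4 with $R=0$ and $\Delta=D^2/(8f_{\max})$. $\square$

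For fixed $\alpha$ and $\eta$, part b shows that $\Theta(\log(1/\varepsilon))$ re-provisionings are necessary and sufficient for loss $\varepsilon$. By part c, smoothness and log-concavity do not make a polynomial number of passive snapshots sufficient.

## VI. A Numerical Example

Take $\phi=1/2$ and the laws

$$P_+=\tfrac14[0]+\tfrac34[\tfrac23],\qquad P_-=\tfrac34[\tfrac13]+\tfrac14[1].$$

Both have mean $1/2$ and second moment $1/3$. Under either law, the best cap earns $1/6$ more than selling the same bandwidth wholesale. Under their equal mixture, the best margin is $1/8$. The gap in (N4) is therefore $1/24$.

Mix a small uniform component into both laws to meet (N1), apply Lemma 4, and let the weight of that component tend to zero. This gives

$$\mathcal L_0(\alpha)\ge1/24\qquad\text{for }2\le\alpha<3.$$

Below the cubic threshold, passive tomography can thus forfeit a quarter of the attainable retail margin, even with all means known. For scale, a year of five-minute counts in a 100-node network is about $n^{2.5}$ snapshots. The bound is asymptotic, however, and does not certify the loss at that particular size.

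## VII. Conclusion

We have quantified the cost of obtaining the inputs to stochastic traffic engineering from link counts. In large networks under the wholesale model, loss $\varepsilon$ takes $n^{\Theta(1/\varepsilon)}$ passive snapshots. With $R$ re-provisionings, the loss decays in $\alpha$ with exponent exactly $e_R$. The lower bounds are informational, so better algorithms and adaptive routing cannot avoid them. They arise from the mean revenue and hold at every fixed level of risk aversion.

Two questions remain open. One is whether the logarithmic factors in Theorem 2b are necessary for $R\ge1$. The other is the exact exponent for $R\ge1$ when capacities bind, so that link shadow costs must be learned together with the distributions.
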